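# Moderator Selection with Dependent Features: Submodularity up to a Factor of Optimal Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting moderators among categorical features $Z_1,\dots,Z_m$ amounts to minimizing $\lambda|S|+\mathrm E[\mathrm{Var}(Y\mid Z_S)]$. Wang and Yao showed that this objective is submodular when the features are mutually independent. We extend their theorem to dependent features, allowing interactions of any order and forbidden combinations of values. Let $K$ be the best factor within which the fitting error of every label can be approximated by a submodular function. We prove
$$C\le K\le 1+50\rho C,$$
where $C$ is the Poincaré constant of the features under conditioning and $\rho$ is the spectral radius of their interaction matrix. The number of features does not appear, and $\rho=0$ recovers the original theorem. The order $\rho C$ is optimal. When $\rho$ is bounded, constant-factor submodularity is therefore equivalent to a uniform spectral gap of the Gibbs sampler. We also obtain an approximation algorithm and an extension to continuous regressors.

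## 1 Introduction

In regression, a moderator is a categorical feature whose value changes the relationship between the regressors and the label. If the moderators are known, one fits a separate model in each group that they define. If they are unknown, one has to choose among exponentially many sets of candidates.

Wang and Yao [1] pose this choice as the minimization of the fitting error plus a penalty on the number of moderators. Their main theorem says that the objective is submodular for mutually independent candidates, so it can be minimized in polynomial time. Survey variables such as education, sector and region are rarely independent. For correlated candidates, [1] offers simulations and a way to rebalance the data, but rebalancing changes the distribution under which the error is measured.

In this paper we keep the original distribution and ask how far the fitting error is from a submodular function. We construct a random observation $\Theta$ of the features, conditionally on which they are independent. The fitting error of an analyst who also sees $\Theta$ is exactly submodular. The main work is to design $\Theta$ so that it reduces the error by at most a factor $1+50\rho C$, for all labels and all candidate sets at once.

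The following example shows why we compare values of the error and not its marginal gains.

**Example 1.** *Let $Z_1,Z_2$ be fair signs with correlation $\tau\ne0$, and let $Y=Z_1$. The errors of $\emptyset,\{2\},\{1\},\{1,2\}$ are $1,\ 1-\tau^2,\ 0,\ 0$. Submodularity of the error requires the gain from adding $Z_2$ to be at least as large after $Z_1$ is selected as before. Here it falls from $\tau^2$ to $0$. No positive multiple of the required inequality holds, however small $\tau$ is.*

## 2 Related Work

### 2.1 Submodular feature selection

For independent features, submodularity also follows from Hoeffding's decomposition [2]. Blais et al. [3] use it, with submodular minimization, for tolerant junta testing. Das and Kempe [4] bound a submodularity ratio for linear regression with correlated regressors. That ratio governs greedy maximization of the explained variance. El Halabi and Jegelka [5] minimize functions whose marginal gains satisfy the submodular inequalities up to constant factors. Example 1 shows that the fitting error need not have this property.

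### 2.2 Analysis of variance with dependent features

Hoeffding's decomposition has been generalized to dependent inputs [6, 7], but the resulting variance components can be negative [8]. Galicza and Pete [9] extend Fourier analysis to divide-and-color measures, which are mixtures of product measures over clusters. We likewise apply the classical decomposition conditionally on a latent variable.

### 2.3 Functional inequalities for Gibbs measures

Block factorization [10, 11, 12] extends Shearer's inequality, which is one consequence of submodularity, to dependent variables. It does not by itself give a submodular approximation, since fractionally subadditive functions can be polynomially far from all submodular ones [13].

The closest work lies in the proofs of [11, 12], which pass through conditionally independent laws. Caputo, Chen and Parisi [11] use stochastic localization for pairwise models at high temperature. Guo and Pan [12, Proposition 4.2] reveal both endpoints of random edges, in the manner of Edwards and Sokal [14]. For strictly positive pairwise models, their observation retains a fraction $(2e^B)^{-(1+\eta/b)}$ of relative entropy. Here $B$ bounds the row sums of the interaction strengths, $\eta$ is a spectral independence constant, and $b$ is a lower bound on conditional marginals. Their argument can be combined with [2] to bound $K$ in that class by the reciprocal of this fraction.

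Our bound is linear in the interaction strength instead of exponential, and it uses the spectral radius in place of the row sums. It needs no marginal bound, and it covers hard constraints and interactions of any order. The new ingredient is an asymmetric form of the Edwards–Sokal coupling that leaves one feature of each opened factor hidden. To analyze it we invert the generator, as Helffer and Sjöstrand do [15], and use inverse-probability weights [16]. Such weights also appear in a variance comparison of Miao and Yin [17]. A related comparison of the Swendsen–Wang and Glauber spectral gaps for Potts models is given in [18].

## 3 Problem Formulation

### 3.1 Optimal moderator selection

Let $Z=(Z_1,\dots,Z_m)$ have law $\mu$ on a finite product space, and let $Y$ be square integrable. We write $Z_S=(Z_i)_{i\in S}$ and $Z_{-i}=Z_{[m]\setminus\{i\}}$. For a function $F$ of $Z$, put
$$r_F(S)=\mathrm E[\mathrm{Var}(F\mid Z_S)].$$
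Take $F=\mathrm E[Y\mid Z]$ and $\sigma^2=\mathrm E[\mathrm{Var}(Y\mid Z)]$. For $\lambda\ge0$, the objective of [1] is
$$g(S)=\lambda|S|+\mathrm E[\mathrm{Var}(Y\mid Z_S)]=\lambda|S|+\sigma^2+r_F(S).$$
Only the last term can fail to be submodular. We define $K$ as the infimum of all $\kappa\ge1$ such that, for every $F$, some submodular function $\tilde r$ satisfies
$$\tilde r(S)\le r_F(S)\le\kappa\,\tilde r(S)\qquad\text{for all }S\subseteq[m].\tag{1}$$

### 3.2 Two measures of dependence

The *Poincaré constant* $C\in[1,\infty]$ is the least constant such that
$$r_F(S)\le C\sum_{i\notin S}\mathrm E[\mathrm{Var}(F\mid Z_{-i})]\qquad\text{for all }F\text{ and }S.\tag{2}$$
It is the worst relaxation time of the Gibbs sampler over all ways of fixing some features, when each free feature is resampled at rate one. Independent features have $C=1$.

Next, fix any factorization
$$\mu(z)\propto\prod_i\nu_i(z_i)\prod_e\psi_e(z_e),$$
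where each $e$ is a set of at least two features and each $\psi_e\ge0$ is nonconstant. Every law has such a factorization. For $i\ne j$ put
$$w_e=\log\frac{\max\psi_e}{\min\psi_e}\in(0,\infty],\qquad w_{ij}=\sum_{e\ni i,j}w_e,\qquad a_{ij}=\min\{1,w_{ij}\},$$
and put $a_{ii}=0$. Let $\rho$ be the spectral radius of the *interaction matrix* $A=(a_{ij})$.

Independent features need no factors $\psi_e$, so they have $\rho=0$. If each feature shares factors with at most $\Delta$ others, then $\rho\le\Delta$. The radius can be much smaller than the row sums. If one feature interacts with each of the others at strength $1/\sqrt{m-1}$, then $\rho=1$, while the largest row sum is $\sqrt{m-1}$.

## 4 Solving the Selection Problem under Dependence

We first treat the case without continuous regressors, which is the setting of the main theorem of [1]. Section 4.3 adds them.

### 4.1 Analysis of the special case

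The first lemma provides the observation $\Theta$, along with weights which show that it reveals little.

**Lemma 1.** *There are random variables $\Theta,\xi_1,\dots,\xi_m$, defined jointly with $Z$ and taking finitely many values, such that:*

*(a) $Z_1,\dots,Z_m$ are mutually independent given $\Theta$;*

*(b) $\mathrm E[\xi_i\mid Z]=1$ for every $i$;*

*(c) for every $i$ and every function $\phi$, $\mathrm E[\xi_i\phi(\Theta)\mid Z]$ is a function of $Z_{-i}$;*

*(d) $\mathrm{Cov}(\xi\mid Z)\preceq50\rho I$.*

The proof is given in the Appendix. Define
$$\tilde r_F(S)=\mathrm E[\mathrm{Var}(F\mid Z_S,\Theta)].$$

**Lemma 2.** *If $C<\infty$, then $r_F(S)\le(1+50\rho C)\,\tilde r_F(S)$ for all $F$ and $S$.*

*Proof.* Let $\mathcal H=\{u\in L^2(\mu):\mathrm E[u\mid Z_S]=0\}$ and $f=F-\mathrm E[F\mid Z_S]$. Then $f\in\mathcal H$ and $\|f\|^2=r_F(S)$. We may assume $f\neq0$.

For $i\notin S$, the orthogonal projection $Q_iu=u-\mathrm E[u\mid Z_{-i}]$ has its range in $\mathcal H$. By (2), the operator $L=\sum_{i\notin S}Q_i$ satisfies $L\succeq C^{-1}I$ on $\mathcal H$. Put $f_i=Q_iL^{-1}f$. Then
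$$\sum_{i\notin S}f_i=f,\qquad \mathrm E[f_i\mid Z_{-i}]=0,\qquad \sum_{i\notin S}\|f_i\|^2=\langle f,L^{-1}f\rangle\le C\|f\|^2.$$

Let $G=\sum_{i\notin S}\xi_if_i$. By (b) and (d),
$$\mathrm E[G\mid Z]=f,\qquad \mathrm E[G^2]\le\|f\|^2+50\rho\sum_{i\notin S}\|f_i\|^2\le(1+50\rho C)\|f\|^2.$$
For $i\notin S$ and any functions $\phi,\chi$, property (c) gives
$$\mathrm E[\xi_if_i\,\phi(\Theta)\chi(Z_S)]=\mathrm E\big[f_i\,\chi(Z_S)\,\mathrm E[\xi_i\phi(\Theta)\mid Z]\big]=0.$$
Hence $\mathrm E[G\mid Z_S,\Theta]=0$. By Cauchy–Schwarz,
$$\|f\|^2=\mathrm E[FG]=\mathrm E\big[(F-\mathrm E[F\mid Z_S,\Theta])\,G\big]\le\sqrt{\tilde r_F(S)}\,\sqrt{1+50\rho C}\,\|f\|.$$
Dividing by $\|f\|$ and squaring proves the lemma. ∎

**Theorem 1.** *For every law $\mu$ and every factorization,*
$$C\le K\le1+50\rho C.$$
*More precisely, if $C<\infty$, then for every $F$ there are weights $\omega_J\ge0$, $J\subseteq[m]$, such that*
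$$\tilde r_F(S)=\sum_{J\not\subseteq S}\omega_J.\tag{3}$$
*This function is submodular and satisfies (1) with $\kappa=1+50\rho C$.*

*Proof.* By Lemma 1(a), the law of $Z$ given $\Theta=\theta$ is a product. Hoeffding's decomposition [2] under this law writes $F=\sum_JF_J^\theta$ with orthogonal terms, where
$$\mathrm E[F\mid Z_S,\Theta=\theta]=\sum_{J\subseteq S}F_J^\theta.$$
This gives (3) with $\omega_J=\mathrm E[(F_J^\Theta)^2]$.

The indicator of $J\not\subseteq S$ equals $\min\{1,|J\setminus S|\}$, which is submodular in $S$. Therefore $\tilde r_F$ is submodular. Further conditioning cannot increase the expected conditional variance, so $\tilde r_F\le r_F$. Lemma 2 gives the other half of (1).

For the lower bound, let $\tilde r$ be any submodular function satisfying (1). Then $\tilde r([m])=0$. The map $U\mapsto\tilde r([m]\setminus U)$ is submodular and vanishes at $\emptyset$, so it is subadditive on disjoint sets. Thus
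$$r_F(S)\le\kappa\,\tilde r(S)\le\kappa\sum_{i\notin S}\tilde r([m]\setminus\{i\})\le\kappa\sum_{i\notin S}r_F([m]\setminus\{i\}).$$
If this holds for every $F$, then $C\le\kappa$. ∎

In particular, for any family of laws with bounded $\rho$, *the factor $K$ is bounded if and only if $C$ is bounded*. Section 5 shows that the upper bound has the optimal order. We record three more consequences.

**Corollary 1.**

*(i) $K=1$ if and only if the features are mutually independent.*

*(ii) If $\rho<1$, then $K\le1+50\rho/(1-\rho)$.*

*(iii) Let $\alpha_S,\beta_S\ge0$, and suppose that $\sum_S\alpha_Sr_F(S)\le\sum_S\beta_Sr_F(S)$ for all functions $F$ of $m$ independent fair signs. If $C<\infty$, the same inequality holds for all $F$ under $\mu$, with the right side multiplied by $1+50\rho C$.*

*Proof.* (i) Independence gives $\rho=0$ and hence $K=1$. This is the theorem of [1]. Conversely, if $K=1$, then every $r_F$ is a limit of submodular functions and is submodular. For $F$ a function of $Z_S$, submodularity gives $r_F(S^c)\ge r_F(\emptyset)$, so $\mathrm E[F\mid Z_{S^c}]$ is constant. Thus $Z_S$ and $Z_{S^c}$ are independent for every $S$.

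(ii) If $\rho<1$, all factors $\psi_e$ are positive. Consider two conditional laws of $Z_i$ given values of $Z_{-i}$ that differ only at $j$. Each is at least $e^{-w_{ij}}$ times the law obtained by deleting the factors that contain both $i$ and $j$. Their total variation distance is therefore at most $1-e^{-w_{ij}}\le a_{ij}$.

Wu [19, Theorem 2.1] proves that if the matrix of these maximal distances has spectral radius at most $\rho<1$, then
$$(1-\rho)\mathrm{Var}(F)\le\sum_i\mathrm E[\mathrm{Var}(F\mid Z_{-i})].$$
Fixing $Z_S$ replaces $A$ by a principal submatrix. Hence $C\le1/(1-\rho)$.

(iii) Applying the hypothesis to $F=\prod_{i\in J}Z_i$ gives $\sum_{S\not\supseteq J}\alpha_S\le\sum_{S\not\supseteq J}\beta_S$ for every $J$. By (3), the inequality holds for $\tilde r_F$. Now use (1). ∎

### 4.2 An algorithm for the special case

The observation $\Theta$ does not depend on the label, and it can be simulated. Suppose that we know the factorization, can sample from $\mu$, and can request an independent label in $[0,1]$ at any point of the support, as in a designed experiment. Fix a finite $\kappa\ge1+50\rho C$. We run stochastic subgradient descent on the Lovász extension, a standard method for submodular minimization [20, 21].

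**Algorithm 1** (Moderator selection with dependent features)

**Input:** $\lambda$, $\kappa$, and a number of rounds $N$.

**Output:** a moderator set $\hat S$.

1. Set $x^1=0\in[0,1]^m$.
2. For $n=1,\dots,N$:
   - Order the indices as $\pi(1),\dots,\pi(m)$ by decreasing value of $x^n$. Let $S_k=\{\pi(1),\dots,\pi(k)\}$.
   - Draw $(Z,\Theta)$. Draw a conditionally independent copy $Z'$ of $Z$ given $\Theta$, using the product formula (6) in the Appendix.
   - Request a label $Y$ at $Z$, and a label $Y_k$ at $(Z_{S_k},Z'_{S_k^c})$ for each $k=0,\dots,m$.
   - Set $d_{\pi(k)}=\lambda+\frac\kappa2\big[(Y-Y_k)^2-(Y-Y_{k-1})^2\big]$ for $k=1,\dots,m$.
   - Let $x^{n+1}$ be the projection of $x^n-d/((\lambda+\kappa)\sqrt N)$ onto $[0,1]^m$.
3. Draw $u$ uniformly from $[0,1]$ and return $\hat S=\{i:\frac1N\sum_{n\le N}x^n_i>u\}$.

**Corollary 2.** *With $N=\lceil m^2(\lambda+\kappa)^2/\varepsilon^2\rceil$, Algorithm 1 requests $(m+2)N$ labels and satisfies*
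$$\mathrm E[g(\hat S)]\le\min_S\{\lambda|S|+\sigma^2+\kappa\,r_F(S)\}+\varepsilon\le\kappa\min_Sg(S)+\varepsilon.$$

*Proof.* By Theorem 1, the function $\tilde g(S)=\lambda|S|+\sigma^2+\kappa\tilde r_F(S)$ is submodular, and
$$g(S)\le\tilde g(S)\le\lambda|S|+\sigma^2+\kappa r_F(S).$$
Its Lovász extension $x\mapsto\int_0^1\tilde g(\{i:x_i>u\})\,du$ is convex. The increments $\tilde g(S_k)-\tilde g(S_{k-1})$ form a subgradient at $x^n$ [20].

Given $(\Theta,Z_{S_k})$, the points $Z$ and $(Z_{S_k},Z'_{S_k^c})$ are independent and identically distributed. So every requested point lies in the support, and
$$\tfrac12\mathrm E(Y-Y_k)^2=\sigma^2+\tilde r_F(S_k).$$
Thus $d$ is an unbiased subgradient, and $\|d\|\le\sqrt m(\lambda+\kappa)$.

For averaged projected subgradient descent with this step size, the expected excess value is at most the diameter of the domain times the bound on $\|d\|$, divided by $\sqrt N$ [22]. Here that is $m(\lambda+\kappa)/\sqrt N\le\varepsilon$. Step 3 preserves the value of the extension in expectation. ∎

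If $F$ depends only on a true moderator set $S^*$, then $r_F(S^*)=0$. The guarantee then reads $\mathrm E[g(\hat S)]\le g(S^*)+\varepsilon$, with no multiplicative loss.

### 4.3 The general case

Let $X\in\mathbb R^l$ be a square-integrable vector of regressors. The fitting error becomes
$$h(S)=\min_\beta\mathrm E\big(Y-\beta(Z_S)^\top X\big)^2.$$
Put $M(z)=\mathrm E[XX^\top\mid Z=z]$.

**Corollary 3.** *Suppose that $C<\infty$ and that $M_0\preceq M(z)\preceq\Lambda M_0$ on the support, for some positive definite $M_0$. Then there is a submodular function $\tilde h$ with*
$$\tilde h(S)\le h(S)-h([m])\le\Lambda(1+50\rho C)\,\tilde h(S)\qquad\text{for all }S.$$

*Proof.* Let $\beta^*(z)$ be the least-squares coefficient given $Z=z$. The normal equations give
$$h(S)-h([m])=\min_\beta\mathrm E\big[(\beta^*(Z)-\beta(Z_S))^\top M(Z)\,(\beta^*(Z)-\beta(Z_S))\big].$$
With $M_0$ in place of $M(Z)$, the minimum equals $\sum_kr_{F_k}(S)$, where $F_k$ is the $k$th coordinate of $M_0^{1/2}\beta^*$. So $h(S)-h([m])$ lies between this sum and $\Lambda$ times it. Take $\tilde h=\sum_k\tilde r_{F_k}$ and apply Theorem 1. ∎

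## 5 Examples and Optimality

### 5.1 Weak dependence

Let $\mu(z_1,z_2)\propto e^{\rho z_1z_2/2}$ on $\{\pm1\}^2$, with $0<\rho\le1$. The interaction matrix has spectral radius $\rho$, and the correlation is $\tau=\tanh(\rho/2)$. Taking $F=Z_1+Z_2$ in (2) gives
$$K\ge C\ge\frac{2(1+\tau)}{2(1-\tau^2)}=\frac{1+e^\rho}{2}\ge1+\frac\rho2.$$
Together with Corollary 1(ii), this shows that the worst factor is $1+\Theta(\rho)$ as $\rho\to0$, uniformly in $m\ge 2$.

### 5.2 Forbidden combinations

Let $Z$ indicate an independent set in a graph of maximum degree $\Delta\ge3$, with $\mu(z)\propto\zeta^{|z|}$ and $|z|=\sum_i z_i$. Suppose that $\zeta\le(1-\delta)(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$. This class is closed under fixing features, and its Poincaré constant is bounded in terms of $\Delta$ and $\delta$ [23]. Since $\rho\le\Delta$, the factor $K$ is bounded independently of $m$ throughout the tree uniqueness regime.

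### 5.3 The product $\rho C$ is necessary

**Theorem 2.** *For every real $c\ge4$ and odd $d\ge3$, there are a law and a factorization with $C\le c$, $\rho=d$ and $K\ge cd/64$.*

*Proof.* Let $m=2n=d+1$ and $\epsilon=4/c\le1$. Give $z\in\{0,1\}^m$ weight $1$ if $|z|=n$, weight $\epsilon$ if $|z|=n+1$, and weight $0$ otherwise. A single factor represents this law, with $\rho=m-1=d$.

*Lower bound on $K$.* Let $S=[n]$ and $F=\sum_{i\in S}Z_i$. Then $r_F(S)=0$. Since $F=|Z|-\sum_{i\notin S}Z_i$,
$$r_F(S^c)\le\mathrm{Var}(|Z|)\le\Pr(|Z|=n+1)\le\epsilon.$$
Given $|Z|=k\in\{n,n+1\}$, the variable $F$ is hypergeometric with variance
$$\frac{k(m-k)}{4(m-1)}\ge\frac{n^2-1}{4(2n-1)}\ge\frac m{16}.$$
So $r_F(\emptyset)\ge m/16$. Any submodular $\tilde r$ satisfying (1) has $\tilde r(\emptyset)\le\tilde r(S)+\tilde r(S^c)\le\epsilon$. Therefore $K\ge m/(16\epsilon)\ge cd/64$.

*Upper bound on $C$.* Fix some features and leave $q$ free. Unless the conditional law is a point mass, it has weights $1$ and $\epsilon$ on two levels $k$ and $k+1$ of $\{0,1\}^q$, with $0\le k<q$.

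Let $P$ map functions on level $k$ to functions on level $k+1$ by averaging over lower neighbors. Its adjoint $P^*$ for the uniform laws on the levels averages over upper neighbors. The operator $L=\sum_iQ_i$ is
$$L=\begin{pmatrix}\alpha I&-\alpha P^*\\-\beta P&\beta I\end{pmatrix},\qquad\alpha=\frac{(q-k)\epsilon}{1+\epsilon},\qquad\beta=\frac{k+1}{1+\epsilon}.$$

For $k\ge1$ we have $P^*P=(I+kW)/(k+1)$, where $W$ is the walk that exchanges a random one with a random zero. This walk has spectral gap $q/(k(q-k))$ [24]. Hence every singular value $s$ of $P$ on functions of mean zero satisfies
$$1-s^2\ge\frac q{(k+1)(q-k)}.$$
For $k=0$ there are no such singular values.

The singular value decomposition splits $L$ into scalar blocks $\alpha$ or $\beta$, and $2\times2$ blocks with trace $\alpha+\beta\le q$ and determinant $\alpha\beta(1-s^2)$. The functions constant on each level give one block, with eigenvalues $0$ and $\alpha+\beta$. In every other $2\times2$ block, the smaller eigenvalue is at least the determinant divided by the trace, and so at least $\epsilon/(1+\epsilon)^2$. Also $\alpha,\beta\ge\epsilon/(1+\epsilon)$. The spectral gap is thus at least $\epsilon/4$, which gives $C\le c$. ∎

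Taking $c=4$ shows that a bounded Poincaré constant alone allows $K$ to grow linearly in $m$.

## 6 Conclusion

The moderator selection objective is submodular for every label only when the features are independent. Under dependence it stays within a factor $1+50\rho C$ of a submodular function. No law admits a factor below $C$, and some laws require a factor of order $\rho C$. We have not optimized the constant 50. Two questions remain open: how to determine $K$ for an individual law when $\rho$ is large, and when the algorithmic guarantee can be obtained from passive samples.

## Appendix

### Proof of Lemma 1

If $\rho=0$, take $\Theta$ constant and $\xi_i=1$. Otherwise scale each factor so that $\max\psi_e=1$, and put
$$p=\min\{1,1/(16\rho)\}.$$
The Perron–Frobenius theorem, applied to each connected component of $A$, gives a positive vector $v$ with $Av\le\rho v$. Number the features so that $v_1\ge\dots\ge v_m$, and let $t_{ij}=a_{ij}v_j/v_i$. Then
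$$\sum_jt_{ij}\le\rho,\qquad\text{and for }i<k,\quad t_{ik}\le a_{ik}\le t_{ki},\quad t_{ik}t_{ki}=a_{ik}^2.\tag{4}$$
For $i<k$ let $b_{ik}=(1+t_{ki})v_k/v_i$. By (4),
$$\frac{a_{ik}}{b_{ik}}=\frac{t_{ki}}{1+t_{ki}},\qquad a_{ik}b_{ik}=t_{ik}(1+t_{ki})\le2.\tag{5}$$

Call a pair $\{i,k\}$ *strong* if $w_{ik}>1$, and *weak* otherwise. Weak pairs have $w_{ik}=a_{ik}$. Let $H_k$ be the set of $i<k$ that form a strong pair with $k$. By (4), $t_{ki}\ge1$ for $i\in H_k$, so $|H_k|\le\rho$. If any strong pair exists, then $\rho\ge1$, so $p\le1/16$ and $(1-p)^{-1}\le1+2p$.

**Step 1: thinning the features.** Let $R$ contain each index with probability $p$. For each weak pair $i<k$, let $B_{ik}$ be Bernoulli with mean $1/(1+t_{ki})$. All these choices are independent of each other and of $Z$. Define
$$\eta_k=\frac{\mathbf 1[k\in R]}p\ \prod_{i\in H_k}\frac{\mathbf 1[i\notin R]}{1-p}\ \prod_{i\in R\setminus H_k,\ i<k}(1+t_{ki})B_{ik},\qquad T=\{k:\eta_k>0\}.$$
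Then $\mathrm E\eta_k=1$. The set $T\subseteq R$ contains no strong pair.

**Step 2: the observation.** Call a factor $e$ *active* if $|e\cap T|\ge2$. An active factor contains a weak pair, so $w_e\le1$. Its *leader* is the smallest index in $e\cap T$. The other indices in $e\cap T$ are its *followers*.

For $i\in e$, let $v(e,i)$ be the sum of $v_k$ over those $k\in e\setminus\{i\}$ that form a weak pair with $i$. For an active factor $e$ with leader $i$, define $s_e>0$ by
$$\frac{w_e}{s_e}=\max_{k\text{ a follower of }e}b_{ik}+\frac{p\,v(e,i)}{v_i}.$$
This number depends on $T$ but not on $Z$.

Given $Z$ and Step 1, independently declare each active factor *closed* with probability
$$c_e=\frac{e^{-s_e-w_e}}{\psi_e(Z_e)}\in[e^{-s_e-w_e},e^{-s_e}],$$
and *open* otherwise. The observation $\Theta$ consists of the set $T$, the set of open factors, and the value of every feature that lies outside $T$ or is a follower of an open factor.

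Given $T$, the joint probability of $z$ and the states of the factors is proportional to
$$\prod_i\nu_i(z_i)\prod_{e\text{ inactive}}\psi_e(z_e)\prod_{e\text{ closed}}e^{-s_e-w_e}\prod_{e\text{ open}}\big(\psi_e(z_e)-e^{-s_e-w_e}\big).\tag{6}$$
An inactive factor has at most one feature in $T$. A closed factor contributes a constant. In an open factor, only the leader can be unrevealed. Thus each term depends on at most one unrevealed feature, which proves (a).

**Step 3: the weights.** For an active factor $e$ with leader $i$, and for each follower $k$, put
$$W_{e,i}=\frac{e^{-s_e}}{c_e}\mathbf 1[e\text{ closed}]+\frac{1-e^{-s_e}}{1-c_e}\mathbf 1[e\text{ open}],\qquad W_{e,k}=\frac{\mathbf 1[e\text{ closed}]}{c_e}.$$
Define $\xi_k=\eta_k\prod_{\text{active }e\ni k}W_{e,k}$ for $k\in T$, and $\xi_k=0$ otherwise.

Write $\mathrm E'$ for expectation given $Z$ and Step 1. Under $\mathrm E'$, the weights have mean one, and weights of different factors are independent. This proves (b).

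For $k\in T$, weighting by $\prod_eW_{e,k}$ changes the law of the states as follows:

- Factors that $k$ follows are closed.
- Factors that $k$ leads are independently closed with probability $e^{-s_e}$.
- The remaining active factors keep their laws, which do not involve $Z_k$.

Under the new law $Z_k$ is never revealed, and the distribution of $\Theta$ depends on $Z$ only through $Z_{-k}$. Multiplying by $\eta_k$ and averaging over Step 1 proves (c).

**Step 4: moments of the factor weights.** Let $i$ lead $e$, and let $j,k$ be followers, possibly equal. Then
$$1\le\mathrm E'[W_{e,j}W_{e,k}]=\frac1{c_e}\le e^{s_e+w_e},\qquad1\le\mathrm E'[W_{e,i}W_{e,k}]=\frac{e^{-s_e}}{c_e}\le e^{w_e}.\tag{7}$$
Write $c_e=e^{-s_e-u}$ with $0\le u\le w_e\le1$. Since $1-c_e\ge1-e^{-s_e}$,
$$\mathrm E'[W_{e,i}^2]=1+\frac{(e^{-s_e}-c_e)^2}{c_e(1-c_e)}\le1+\frac{e^u+e^{-u}-2}{e^{s_e}-1}\le\exp\Big(\frac{3w_e^2}{2s_e}\Big).\tag{8}$$

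The definition of $s_e$ gives two bounds on the sums of these exponents. For $i\in T$, by (4),
$$\sum_{e\text{ led by }i}\frac{w_e^2}{s_e}\le\sum_{k\in T,\ k>i}a_{ik}b_{ik}+p\rho.\tag{9}$$
For $i<k$ in $T$, by (4) and (5),
$$\sum_{e\ni k\text{ led by }i}s_e\le\frac{a_{ik}}{b_{ik}}\le\min\{1,t_{ki}\},\qquad\sum_{e\ni k\text{ led by }i}w_e\le a_{ik}\le\min\{1,t_{ki}\}.\tag{10}$$

**Step 5: variances.** Let $\Gamma=\mathrm{Cov}(\xi\mid Z)$. If $k<l$ both lie in $T$, then the pair is weak, $l\in R$ and $B_{kl}=1$. So (7)–(10) give
$$\mathrm E'[\xi_k^2]\le\eta_k^2\exp\Big(2\sum_{i\in R,\ i<k}\min\{1,t_{ki}\}+\frac32\sum_{\substack{l\in R,\ l>k\\ \{k,l\}\text{ weak}}}B_{kl}\,a_{kl}b_{kl}+\frac32p\rho\Big).$$
Apart from the constant $e^{3p\rho/2}$, the right side is a product of independent terms, one for each index. Their expectations are as follows.

- The index $k$ gives $1/p$.
- An index $i\in H_k$ gives $(1-p)^{-1}\le1+2pt_{ki}$.
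- Any other $i<k$ gives $1-p+p(1+t_{ki})e^{2\min\{1,t_{ki}\}}\le1+14pt_{ki}$. This uses $(1+t)e^{2\min\{1,t\}}-1\le(2e^2-1)t$, which holds by convexity on $[0,1]$ and directly for $t\ge1$.
- An index $l>k$ forming a weak pair with $k$ gives $1+\frac p{1+t_{lk}}\big(e^{3a_{kl}b_{kl}/2}-1\big)\le1+10pt_{kl}$. This uses (5) and $e^{3u/2}-1\le10u$ on $[0,2]$.
- Any other $l>k$ gives $1$.

By (4), $\mathrm E[\xi_k^2\mid Z]\le e^{16p\rho}/p$. If $p=1$, then $16\rho\le1$ and $\Gamma_{kk}\le e^{16\rho}-1\le16(e-1)\rho$. Otherwise $e^{16p\rho}/p=16e\rho$. In both cases,
$$\Gamma_{kk}\le43.5\,\rho.\tag{11}$$

**Step 6: covariances.** Let $j\ne k$. If $i<\min\{j,k\}$ and both $\{i,j\}$ and $\{i,k\}$ are weak, put
$$x_{ijk}=\min\Big\{1,\ t_{ji},\ \frac{v_i}p\sum_{e\ni i,j,k}\frac{w_e}{v(e,i)}\Big\}.$$
Otherwise put $x_{ijk}=0$. Let $y_{jk}=p\sum_ix_{ijk}$. These numbers are deterministic. By (4) and the definition of $v(e,i)$,
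$$y_{jk}\le p\rho,\qquad\sum_{k\ne j}y_{jk}v_k\le\sum_{i:\ \{i,j\}\text{ weak}}v_i\sum_{e\ni i,j}w_e\le\rho v_j.\tag{12}$$

Suppose that $\{j,k\}$ is weak and $j,k\in T$. Consider the factors that contain $j$ and $k$ and are led by a third index $i$. By (10) and the bound $s_e\le w_ev_i/(p\,v(e,i))$, their values $s_e$ sum to at most $x_{ijk}$. Factors containing only one of $j,k$ contribute mean one to $\mathrm E'[\xi_j\xi_k]$. So (7) gives
$$\eta_j\eta_k\le\mathrm E'[\xi_j\xi_k]\le\eta_j\eta_k\exp\Big(a_{jk}+\sum_{i\in R}x_{ijk}\Big).$$
This also holds if $j$ or $k$ lies outside $T$, since all three terms then vanish.

Given $R$, the variables $\eta_j$ and $\eta_k$ use disjoint sets of Bernoulli variables. Hence
$$\mathrm E[\eta_j\eta_k\mid R]=\frac{\mathbf 1[j,k\in R]\ \mathbf 1[R\cap(H_j\cup H_k)=\emptyset]}{p^2(1-p)^{|H_j|+|H_k|}}.$$
Since the pair is weak, neither $j$ nor $k$ lies in $H_j\cup H_k$. The expectation of this expression is therefore $(1-p)^{-|H_j\cap H_k|}$, where a zeroth power is read as $1$.

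The numbers $x_{ijk}$ vanish for $i\in H_j\cup H_k\cup\{j,k\}$. Each remaining index $i$ contributes an independent term with mean $1+p(e^{x_{ijk}}-1)\le e^{2px_{ijk}}$. Thus
$$1\le\mathrm E[\xi_j\xi_k\mid Z]\le\exp\big(a_{jk}+2p|H_j\cap H_k|+2y_{jk}\big).$$
The exponent is at most $1+4p\rho\le5/4$, and $e^u-1\le2u$ on $[0,5/4]$. Since $|H_j\cap H_k|\le(A^2)_{jk}$, we obtain
$$|\Gamma_{jk}|\le2a_{jk}+4p(A^2)_{jk}+4y_{jk}.\tag{13}$$
If $\{j,k\}$ is strong, then $\xi_j\xi_k=0$, so $|\Gamma_{jk}|=1=a_{jk}$ and (13) holds again.

Combining (11)–(13) with $Av\le\rho v$ and $p\rho\le1/16$ gives
$$\sum_k|\Gamma_{jk}|v_k\le(43.5+2+0.25+4)\,\rho v_j\le50\rho v_j.$$
The matrix $(\Gamma_{jk}v_k/v_j)$ is similar to $\Gamma$, and its absolute row sums are at most $50\rho$. So every eigenvalue of $\Gamma$ is at most $50\rho$, which proves (d). ∎
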